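\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Distribution of the Scattering Matrix in Quantum Chaotic Scattering\\
with Partially Violated Time-Reversal Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Heidelberg approach models chaotic scattering by coupling a random Hamiltonian to open channels. The joint distribution of all scattering-matrix elements is known when time-reversal invariance is either preserved or completely violated, but many systems lie in between. We compute this distribution throughout the crossover, at a fixed energy in the bulk and in the limit of a large Hamiltonian, for any fixed number of channels with arbitrary coupling strengths. The Hamiltonian is a Gaussian orthogonal matrix plus an imaginary antisymmetric term, which consists of a Gaussian part and a part of fixed rank orthogonal to the coupling vectors. Once the average scattering matrix is removed, the angles that measure the violation of reciprocity form a determinantal point process. Its kernel is a double integral of elementary functions. For perfect coupling we also reduce the characteristic function of an off-diagonal element to a fourfold integral. The proofs use harmonic analysis in place of supersymmetry.
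\end{abstract}

\maketitle

\noindent
Time-reversal ($\mathcal T$) invariance forces a scattering process and its reverse to have equal amplitudes. This reciprocity has been tested in compound-nucleus reactions, and it is broken deliberately by magnetic fields in quantum dots and by magnetized ferrites in microwave billiards~\cite{MRW,Been,Dietz}. The violation is often only partial. For this reason Kumar {\it et al.}~\cite{Kumar} could compare only one of their two exact distributions of off-diagonal amplitudes with microwave data. Our subject is the complete fixed-energy statistics of a chaotic scatterer between the two symmetry classes.

In the Heidelberg approach~\cite{VWZ}, $N$ internal states with Hamiltonian $H$ are coupled to $M$ channels. The scattering matrix ($S$ matrix) at energy $E$ is
\begin{equation}\label{S}
S=1-2\pi i\,W^T\big(E-H+i\pi WW^T\big)^{-1}W .
\end{equation}
The columns $W_c$ of $W$ are real, with $W_c^TW_d=(\gamma_c/\pi)\delta_{cd}$. We take
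\begin{equation}\label{H}
H=H_0+iX,\qquad X=\frac{\alpha}{N}\,Z+\sum_{j=1}^{\ell}b_j\big(e_jf_j^T-f_je_j^T\big).
\end{equation}
Here $H_0$ belongs to the Gaussian Orthogonal Ensemble (GOE), with density proportional to $\exp(-N\tr H_0^2/4)$. The real antisymmetric matrix $Z$ is independent of $H_0$ and has independent standard Gaussian entries above the diagonal. It describes a violation spread over the whole system, on the crossover scale of Pandey and Mehta~\cite{PM}; in the notation of~\cite{Dietz}, $\alpha=\pi\xi$. The terms of rank two describe localized nonreciprocal elements. The vectors $e_j,f_j$ are real, orthonormal and orthogonal to all $W_c$. Throughout, $M\ge2$, $|E|<2$, $\gamma_c>0$, $\alpha\ge0$, $\ell\ge0$ and $b_j>0$ are fixed as $N\to\infty$. We put $m=\lfloor M/2\rfloor$ and $\Delta=(4-E^2)^{1/2}$.

In the pure symmetry classes the joint distribution of all $S_{ab}$ is the Poisson kernel~\cite{MPS,Brouwer}; see~\cite{FS} for a recent review. In the crossover, supersymmetry has given the mean conductance~\cite{Pluhar}, statistics of phase shifts and delay times~\cite{FSS}, and two-point functions~\cite{Dietz}. Recently Gluth, Aldabag and Guhr~\cite{GAG} extended the method of~\cite{Kumar}, which treats one off-diagonal element at a time, to broken $\mathcal T$ invariance. Brownian-motion ensembles~\cite{BM} interpolate between the two joint distributions, but they are not derived from Eq.~\eqref{S}. To our knowledge, the joint distribution in the crossover has remained unknown. We derive it here for the model \eqref{S}, \eqref{H}. The result is the Theorem containing Eqs.~\eqref{kernel} and \eqref{PS}. Two ingredients are borrowed: the description of symmetry breaking by a stub attached to a reciprocal cavity~\cite{BB}, and the transform that Kieburg, Forrester and Ipsen used for products with real antisymmetric matrices~\cite{KFI}. The new point is that this transform, applied to the antisymmetric part of the reaction matrix alone, can be evaluated exactly and determines the law of the whole $S$ matrix.

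We begin by removing the average $S$ matrix. It is diagonal, and it defines the transmission coefficients,
\begin{equation}
\overline S_{cc}=\frac{2-\gamma_c(\Delta+iE)}{2+\gamma_c(\Delta+iE)},\qquad T_c=1-|\overline S_{cc}|^2 .
\end{equation}
With $\hat T=\operatorname{diag}(T_c)$, and a star denoting entrywise complex conjugation, set
\begin{equation}\label{S0}
S_0=\hat T^{-1/2}\,(S-\overline S)\,(1-\overline S^{\,*}S)^{-1}\,\hat T^{1/2}.
\end{equation}
This is a bijection of $U(M)$ with Jacobian $(\det\hat T)^M|\det(1-\overline S^{\,*}S)|^{-2M}$~\cite{Hua}. Let $\cC(K)=(1-iK)(1+iK)^{-1}$, and let $\cG$ be the compression of $(E-H)^{-1}$ to the normalized coupling vectors. Then $S=\cC(\gamma^{1/2}\cG\gamma^{1/2})$ with $\gamma=\operatorname{diag}(\gamma_c)$. Substitution in Eq.~\eqref{S0} gives $S_0=u\,\cC(K)u^T$, where $K=(2\cG-E)/\Delta$ and $u$ is a constant diagonal unitary matrix.

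In any dimension $n$, the group $U(n)$ acts on unitary matrices by $S\mapsto uSu^T$. Through $\cC$ it acts on Hermitian matrices, and we write this action as $u\cdot K$. By Wigner's normal form~\cite{Wigner}, every orbit contains a matrix
\begin{equation}\label{normal}
\mathcal R(\chi)=\bigoplus_{j=1}^{\lfloor n/2\rfloor}e^{\chi_j\epsilon},\qquad
\epsilon=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad 0\le\chi_j\le\frac\pi2,
\end{equation}
with an additional diagonal entry $1$ for odd $n$. The numbers $\sin\chi_j$ are the doubly degenerate singular values of $(S-S^T)/2$. Thus the angles label the orbits and measure the violation of reciprocity. We mostly use $\mu_j=\cot\chi_j$. Under Haar measure these variables have the density
\begin{equation}\label{weyl}
\rho_n(\mu)=\frac1{\mathcal Z_n}\,\cV(\mu)^2\prod_j\frac{\mu_j^2}{(1+\mu_j^2)^n},\qquad \cV(\mu)=\prod_{j<k}(\mu_k^2-\mu_j^2),
\end{equation}
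where $\mathcal Z_n$ normalizes $\rho_n$ on $[0,\infty)^{\lfloor n/2\rfloor}$. Indeed, the differential of the action is $\xi\mapsto\mathcal R^{-1}\xi\mathcal R+\xi^T$. It equals $\mathrm{Ad}\,\mathcal R^{-1}-1$ on antisymmetric $\xi$ and $\mathrm{Ad}\,\mathcal R^{-1}+1$ on symmetric $\xi$. The Jacobian is therefore proportional to $\prod_{j<k}\sin^2(\chi_j-\chi_k)\sin^2(\chi_j+\chi_k)\prod_j\cos^2\chi_j$, with an extra factor $\prod_j\sin^2\chi_j$ for odd $n$.

Next we take $N\to\infty$, for the moment with $\alpha=0$. For the GOE, $K$ converges to a real symmetric Lorentzian matrix $C$~\cite{Brouwer}; a proof is included in Appendix~A. In dimension $n$ its density is proportional to $\det(1+C^2)^{-(n+1)/2}$, and $U=\cC(C)$ belongs to the Circular Orthogonal Ensemble (COE). We apply this to the $M$ coupling vectors together with the $L=2\ell$ vectors $e_j,f_j$, and label the two blocks by 1 and 2. By the resolvent identity, the matrix $K$ of the model \eqref{H} converges to
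\begin{equation}\label{KV}
K_V=C_{11}+C_{12}(V-C_{22})^{-1}C_{21},\qquad \cC(K_V)=U_{11}+U_{12}\big(\cC(V)-U_{22}\big)^{-1}U_{21},
\end{equation}
with $V=\bigoplus_j(2i\epsilon/b_j-E)/\Delta$. The $j$th block of $\cC(V)$ is a phase times a rotation whose angle has cotangent $\pm g_j$, where $g_j=(1-b_j^2)/(b_j\Delta)$. The $\mathcal T$ violation will enter only through the factor
\begin{equation}\label{F}
\cF(\lambda_1,\lambda_2)=e^{-\tau(\lambda_1^2-\lambda_2^2)}\prod_{j=1}^{\ell}\frac{g_j^2+\lambda_2^2}{g_j^2+\lambda_1^2},\qquad \tau=\frac{\alpha^2\Delta^2}{2}.
\end{equation}

We use Eq.~\eqref{KV} for Hermitian $V$ of any dimension $L$. The COE is invariant under $U(M)\times U(L)$. Hence the law of $K_V$ is $U(M)$ invariant, and it depends on $V$ only through the angles of $\cC(V)$. This dependence is weakly continuous. Put $Y=(1+C_{22}^2)^{-1/2}C_{21}$. Then
\[
\det(1+iC)=\det(1+iC_{22})\,\det\!\big(1+Y^TY+i(C_{11}-Y^TC_{22}Y)\big).
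\]
Integration over $C_{11}$ shows that $C_{22}$ is Lorentzian and that $Y$ is independent of it, with density proportional to $\det(1+Y^TY)^{-(2L+M+1)/2}$. In particular, corners of Lorentzian matrices are Lorentzian. It follows that a direct summand $1$ of $\cC(V)$ can be dropped without changing the law of $K_V$: the group action turns it into $-1$, which deletes a row and a column of $C$.

Now consider the antisymmetric part $\im K=(K-K^T)/2i$. Write $C_{22}=\tan\Theta$ with $\|\Theta\|<\pi/2$, and let $u=ie^{i\Theta}$. A direct computation gives
\[
u\cdot V=-C_{22}-(1+C_{22}^2)^{1/2}(V-C_{22})^{-1}(1+C_{22}^2)^{1/2},
\]
and therefore
\begin{equation}\label{fact}
\im K_V=-Y^T\,\im(u\cdot V)\,Y .
\end{equation}
If $L=2\ell$ and all angles of $\cC(V)$ are nonzero, this matrix almost surely has rank $2\min(m,\ell)$. Moreover, $u^Tu=-\cC(C_{22})^{-1}$ belongs to the COE. Multiplying $u$ on the left by an independent Haar orthogonal matrix thus gives a Haar unitary matrix.

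For Hermitian $K$, let $\Pf_l$ be the Pfaffian of the leading $2l\times2l$ block of $\im K$, with $\Pf_0=1$. Define
\begin{equation}
a_l=|\Pf_l/\Pf_{l-1}|,\qquad \pi_t(K)=\prod_l a_l^{-it_l},\qquad \nu_l=2l-1+it_l ,
\end{equation}
for a real vector $t$, which we pad with zeros when necessary. The average $\langle\pi_t\rangle$ is the joint characteristic function of the $\ln a_l$. Let $\Phi_n(t;\mu)$ be the average of $\pi_t$ over the orbit with parameters $\mu$ in dimension $n$. If at least $l$ angles are nonzero, then $\Pf_l\ne0$ almost everywhere on the orbit, because it is a rational function that does not vanish at $\mathcal R(\chi)$ when these angles are listed first.

Let $L\ge M$ and $t\in\mathbb R^m$, and let $\cC(V)$ have parameters $\mu^V$, at least $m$ of them finite. We can realize $Y$ as $Y_0B_2^{-1}$. Here $Y_0$ is standard Gaussian, $B_2$ is upper triangular, and $B_2B_2^T$ is an independent Wishart matrix with $L+M+1$ degrees of freedom. Write $Y_0=OB_1$ with $O$ an isometry and $B_1$ upper triangular. By the Bartlett decomposition~\cite{Muirhead}, $O$ is uniform, $(B_1)_{jj}^2$ and $(B_2)_{jj}^2$ are chi-squared with $L+1-j$ and $L+1+j$ degrees of freedom, and all are independent. Congruence by $B_1B_2^{-1}$ multiplies $a_l$ by the diagonal entries numbered $2l-1$ and $2l$. By the duplication formula, their product is distributed as a ratio of independent gamma variables with shapes $L-2l+1$ and $L+2l$. Equation~\eqref{fact} thus yields
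\begin{equation}\label{mult}
\langle\pi_t(K_V)\rangle=\Phi_L(t;\mu^V)\prod_{l=1}^m\frac{\omega_L(\nu_l)}{\omega_L(2l-1)},\qquad
\omega_L(\nu)=\frac{\Gamma(L-\nu)\,\Gamma(L+1+\nu)}{2^L\,(L!)^2}.
\end{equation}

The orbit average is a determinant. Let $P_\nu$ denote the Legendre function, and put
\begin{equation}\label{D}
\varphi_\nu(\lambda)={}_2F_1\Big(\frac{1-\nu}2,1+\frac\nu2;\frac32;\lambda^2\Big),\qquad p_n(\lambda)=\frac{P_n(\lambda)}{\lambda},\qquad
D(\nu;\mu)=\frac{\det[\varphi_{\nu_k}(i\mu_j)]}{\det[p_{2k-1}(i\mu_j)]}.
\end{equation}
The function $\lambda\varphi_\nu(\lambda)$ is the odd solution of Legendre's equation. For odd $n$, $\varphi_n$ is a multiple of $p_n$. The denominator of $D$ is a multiple of $\cV(\mu)$, and $D$ extends continuously to coinciding arguments. In Appendix~B we prove that, for all finite $\mu$ and all $t$ in a fixed neighborhood of $0\in\mathbb R^r$,
\begin{equation}\label{orbit}
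\Phi_{2r}(t;\mu)=\mathcal N_r(t)\,D(\nu;\mu),\qquad \mathcal N_r(t)\neq0 .
\end{equation}
We also prove there that $D$ is bounded in $\mu$, locally uniformly for $-1<\re\nu_k\le2k-1$. The value of $\mathcal N_r$ will not be needed.

Assume until further notice that $L=2\ell\ge M$ and that the $g_j^2$ are positive and distinct. The index $n$ now runs over $1,3,\dots,2m-1$. Interpolate $\varphi_\nu$ at the points $\lambda^2=-g_j^2$ by a combination of $p_1,p_3,\dots,p_{2\ell-1}$, and let $I_n(\nu)$ be the coefficient of $p_n$. For small $t\in\mathbb R^m$, Eqs.~\eqref{mult} and \eqref{orbit} give
\begin{equation}\label{level}
\langle\pi_t(K_V)\rangle=\mathcal N(t)\,
\frac{\det\big[\varphi_{\nu_1},\dots,\varphi_{\nu_m},p_{2m+1},\dots,p_{2\ell-1}\big]}{\det\big[p_1,\dots,p_{2\ell-1}\big]}
=\mathcal N(t)\det[I_n(\nu_k)] .
\end{equation}
The $j$th rows are evaluated at $ig_j$, and $\mathcal N(t)\ne0$ does not depend on the $g_j$.

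The unknown factor $\mathcal N$ is eliminated by using Eq.~\eqref{level} twice. First put $g_j=\mu_j$ for $j\le m$, and send $g_\ell,\dots,g_{m+1}$ to infinity in this order. At each step the last polynomial dominates its row, so the ratio of determinants tends to $D(\nu;\mu)$. On the left, $L-M$ summands $1$ of $\cC(V)$ can be dropped, and Eq.~\eqref{mult} applies with $L=M$. For both parities of $M$ we obtain
\[
\Phi_M(t;\mu)\prod_{l=1}^m\frac{\omega_M(\nu_l)}{\omega_M(2l-1)}=\mathcal N(t)\,D(\nu;\mu).
\]
Now return to the original $g_j$, and let $\mu$ be the random parameters of $\cC(K_V)$. By invariance, $\langle\pi_t(K_V)\rangle=\langle\Phi_M(t;\mu)\rangle$. Comparison with Eq.~\eqref{level} gives the central identity
\begin{equation}\label{key}
\big\langle D(\nu;\mu)\big\rangle=\det\Big[\frac{\omega_M(\nu_k)}{\omega_M(n)}\,I_n(\nu_k)\Big]_{n,k}.
\end{equation}
In each $\nu_k$, both sides are analytic for $-1<\re\nu_k<2k-1$ and continuous up to the right boundary. They agree on a segment of that boundary. By the reflection principle, applied to one variable at a time, Eq.~\eqref{key} holds in all these strips.

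We invert Eq.~\eqref{key} on the lines $\re\nu_k=-1/2$, using classical facts about Legendre functions~\cite{Legendre}. There Mehler's formula $P_\nu(\lambda)=-\pi^{-1}\sin(\pi\nu)\int_1^\infty dz\,P_\nu(z)/(z+\lambda)$ implies
\begin{equation}\label{mehler}
\varphi_\nu(\lambda)=c(\nu)\int_1^\infty\frac{P_\nu(z)\,dz}{z^2-\lambda^2},\qquad c(\nu)\ne0 .
\end{equation}
For integer $p$, with $P_{-p-1}=P_p$, define the rational function
\begin{equation}\label{Lambda}
\Lambda_p(z,\lambda)=(z+\lambda)^p\,P_p\Big(\frac{1+z\lambda}{z+\lambda}\Big).
\end{equation}
By Laplace's integral, for $z,\lambda\ge1$ it is the mean of $\big(1+z\lambda+\sqrt{z^2-1}\sqrt{\lambda^2-1}\cos\psi\big)^p$ over $\psi$. So it is the radial kernel of convolution with $(1+\cosh d)^p$ on the hyperbolic plane, $d$ being the distance. For $p\ge0$ and $z,\lambda\in[-1,1]$ it is likewise the kernel for $(1+\cos d)^p$ on the sphere. Legendre functions diagonalize both convolutions, and the eigenvalues are the standard integrals
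\[
\int_1^\infty P_\nu(z)(1+z)^{-M-1}dz=\omega_M(\nu),\qquad \int_{-1}^1P_k(\lambda)(1+\lambda)^{M-1}d\lambda=\frac1{M^2\omega_M(k)}\quad(0\le k<M).
\]
Hence
\begin{equation}\label{conv}
\int_1^\infty dz\,P_\nu(z)\Lambda_{-M-1}(z,\lambda)=\omega_M(\nu)P_\nu(\lambda),\qquad
M^2\Lambda_{M-1}(z,\lambda)=\sum_{k=0}^{M-1}\frac{k+\frac12}{\omega_M(k)}P_k(z)P_k(\lambda).
\end{equation}

The interpolant of $1/(z^2-\lambda^2)$ at the points $\lambda^2=-g_j^2$ is $(1-\cF(z,\lambda))/(z^2-\lambda^2)$. We extract its coefficients by the orthogonality of the $P_n$ and use Eqs.~\eqref{mehler} and \eqref{conv}. This gives
\begin{align}
\frac{\omega_M(\nu)}{\omega_M(n)}I_n(\nu)&=c(\nu)\int_1^\infty dz\,P_\nu(z)\,s_n(z),\label{one}\\
s_n(z)&=\frac{n+\frac12}{\omega_M(n)}\int_1^\infty\! d\lambda_1\int_{-1}^1\! d\lambda_2\,
\frac{1-\cF(\lambda_1,\lambda_2)}{\lambda_1-\lambda_2}\,P_n(\lambda_2)\,\Lambda_{-M-1}(z,\lambda_1).\label{sn}
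\end{align}
On the domain of integration $0\le\cF\le1$. Since $P_n$ is odd, the inner integral is $O(\lambda_1^{-2})$ at infinity, and it is at most logarithmic at $\lambda_1=1$.  For $\re z\ge0$ and $\lambda\ge1$,
\begin{equation}\label{bound}
|\Lambda_{-M-1}(z,\lambda)|\le\text{const}\;\frac{(1+\min(|z|,\lambda))^M}{\max(|z|,\lambda)^{M+1}} .
\end{equation}
Thus $s_n$ is analytic and $O(|z|^{-2})$ in the closed right half-plane. Poisson's formula for $zs_n(z)$ then reads
\begin{equation}\label{w}
s_n(z)=\int_0^\infty\frac{w_n(\mu)\,d\mu}{z^2+\mu^2},\qquad w_n(\mu)=-\frac{2\mu}{\pi}\im s_n(i\mu).
\end{equation}

Insert Eqs.~\eqref{mehler} and \eqref{one} into Eq.~\eqref{key}. The Mehler--Fock transform is injective on square-integrable functions, so
\begin{equation}\label{cauchy}
\Big\langle\frac{\det[(z_k^2+\mu_j^2)^{-1}]}{\det[p_n(i\mu_j)]}\Big\rangle=\det[s_n(z_k)],\qquad z_k\ge1 .
\end{equation}
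All interchanges are justified because, by Cauchy's determinant, the quantity being averaged is a multiple of $\cV(z)\prod_{j,k}(z_k^2+\mu_j^2)^{-1}$, which is $O(\prod_kz_k^{-2})$ uniformly in $\mu$. By Eq.~\eqref{w} and Andr\'eief's identity, Eq.~\eqref{cauchy} remains true if the law of the randomly ordered $\mu_j$ is replaced by
\begin{equation}\label{poly}
\frac1{m!}\det[p_n(i\mu_j)]\,\det[w_n(\mu_j)]\;d\mu_1\cdots d\mu_m .
\end{equation}
Put $x_j=(1+\mu_j^2)^{-1}$. Both measures are finite after multiplication by $\prod_jx_j^m$. They then give the same integral to $\prod_{j,k}\big(1-(1-z_k^2)x_j\big)^{-1}$. Its expansion at $z_k=1$ generates all Schur polynomials in $x_1,\dots,x_m$, whose span is dense in the continuous symmetric functions on $[0,1]^m$. Hence \eqref{poly} is the law of $\mu$.

We need the decay of $w_n$. The term ``1'' in Eq.~\eqref{sn} contributes a multiple of $y(z)=\int_1^\infty d\lambda\,Q_n(\lambda)\Lambda_{-M-1}(z,\lambda)$, where $Q_n$ is the Legendre function of the second kind. The operator $\mathcal L=\partial_z(z^2-1)\partial_z$ commutes with the convolution. Integration by parts gives
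\[
\big(n(n+1)-\mathcal L\big)\,y=(1+z)^{-M-1},
\]
and $y$ is the only solution that is regular at $1$ and decays at infinity. Since $\mathcal L(1+z)^{-k}=k(k-1)(1+z)^{-k}-2k^2(1+z)^{-k-1}$, it is a combination of the powers $(1+z)^{-k}$ with $n+1\le k\le M$. Its odd part is $O(z^{-M-1})$, because $k(k-1)\ne n(n+1)$ for odd $k>0$. The contribution to $w_n$ is therefore
\begin{equation}\label{cue}
\mu^2\,q(\mu^2)\,(1+\mu^2)^{-M},\qquad q\text{ a polynomial of degree at most }m-1 .
\end{equation}
For the remaining term we use Eq.~\eqref{bound}. Altogether $w_n=O(\mu^{-M})$, uniformly over all factors obeying a common bound $\cF(\lambda_1,1)\le\text{const}\,\lambda_1^{-M}$.

By Eqs.~\eqref{mehler}, \eqref{one} and \eqref{w}, $\int_0^\infty\varphi_\nu(i\mu)w_n(\mu)d\mu=\omega_M(\nu)I_n(\nu)/\omega_M(n)$. The decay of $w_n$ lets us continue this to $\re\nu<M$. At an odd integer $\nu=n'<M$ the function $\varphi_\nu$ is its own interpolant, so $\int_0^\infty p_{n'}(i\mu)w_n(\mu)d\mu=\delta_{nn'}$. Thus \eqref{poly} is a biorthogonal ensemble~\cite{Borodin} with correlation kernel $\sum_np_n(i\mu)w_n(\mu')$. The second identity in Eq.~\eqref{conv} performs the sum. We drop a factor $\mu'/\mu$, which cancels in determinants, and arrive at Eq.~\eqref{kernel} below.

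It remains to remove the restrictions on the parameters. If $\cF$ converges pointwise, then $w_n$ converges locally uniformly on $[0,\infty)$ by dominated convergence. This fixes the correlation functions of the nonzero angles in every weak limit. As there are only $m$ angles, the limit is unique. We may therefore let the $g_j$ coincide or vanish. The case $2\ell<M$ follows by sending auxiliary $g_j$ to infinity.

Finally, Appendix~A shows that the Gaussian term in Eq.~\eqref{H} may be replaced by $p$ further terms of rank two with $b=\alpha/\sqrt{2p}$, where $p\to\infty$ after $N\to\infty$. Their common parameter $g$ satisfies $p/g^2\to\tau$, which produces the exponential in Eq.~\eqref{F}. For $\alpha>0$ and large $p$ we have $\cF(\lambda_1,1)\le\big(1+(\lambda_1^2-1)/(1+g^2)\big)^{-p}\le\text{const}\,\lambda_1^{-M}$. So the densities \eqref{poly} have an integrable majorant, and no angle tends to zero. We have proved the following result.

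\medskip\noindent
{\bf Theorem.} {\it Consider the model \eqref{S}, \eqref{H} with fixed $M\ge2$, $|E|<2$, $\gamma_c>0$, $\alpha\ge0$, $\ell\ge0$ and $b_j>0$. As $N\to\infty$, $S$ converges in distribution. In the limit, the matrix \eqref{S0} is distributed as $u\mathcal R(\chi)u^T$, where $u$ is Haar distributed on $U(M)$ and independent of $\chi$. The number of nonzero angles is $m=\lfloor M/2\rfloor$ if $\alpha>0$, and $\min(m,\ell)$ if $\alpha=0$. Their cotangents form a determinantal point process on $[0,\infty)$ with kernel
\begin{equation}\label{kernel}
\cK(\mu,\mu')=-\frac{2M^2}{\pi}\int_1^\infty\! d\lambda_1\int_{-1}^1\! d\lambda_2\;
\frac{1-\cF(\lambda_1,\lambda_2)}{\lambda_1-\lambda_2}\;\im\Lambda_{M-1}(i\mu,\lambda_2)\;\im\Lambda_{-M-1}(i\mu',\lambda_1),
\end{equation}
where $\cF$ and $\Lambda_p$ are given by Eqs.~\eqref{F} and \eqref{Lambda}. If $\alpha>0$ or $\ell\ge m$, the density of $S$ with respect to normalized Haar measure is
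\begin{equation}\label{PS}
P(S)=\frac{\prod_{c=1}^MT_c^{\,M}}{|\det(1-\overline S^{\,*}S)|^{2M}}\;\frac{\det[\cK(\mu_j,\mu_k)]_{j,k=1}^m}{m!\,\rho_M(\mu)} .
\end{equation}
Here $\rho_M$ is given by Eq.~\eqref{weyl}, and $(1+\mu_j^2)^{-1/2}$ are the doubly degenerate singular values of $(S_0-S_0^T)/2$.}
\medskip

Both pure classes are recovered. For $\cF=1$ all angles vanish, and $S_0$ belongs to the COE. For $\alpha\to\infty$ only the terms \eqref{cue} survive. The density \eqref{poly} then tends to $\rho_M$ with an integrable majorant, and Eq.~\eqref{PS} becomes the Poisson kernel of the unitary class. The distributions of~\cite{Kumar} are marginals at these two ends.

For two channels there is a single angle. It is obtained from the measured amplitudes as
\[
\sin\chi=\frac{\sqrt{T_1T_2}\;|S_{12}-S_{21}|}{2\,|\det(1-\overline S^{\,*}S)|}.
\]
Its distribution does not depend on the couplings. Unless $\cF=1$, the density of $\mu=\cot\chi$ is
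\begin{equation}
\cK(\mu,\mu)=-\frac{4\mu}{\pi}\int_1^\infty\! d\lambda_1\int_{-1}^1\! d\lambda_2\,
\frac{\lambda_2\,(1-\cF)}{\lambda_1-\lambda_2}\,
\im\frac{3(1+i\mu\lambda_1)^2-(\lambda_1+i\mu)^2}{(\lambda_1+i\mu)^5}.
\end{equation}

We turn to single elements for arbitrary $M$ and perfect coupling, $\overline S=0$, where $S=S_0$. In the ensemble \eqref{poly}, Cramer's rule and Andr\'eief's identity show that the mean interpolant of $1/(z^2-\lambda^2)$ at the points $\lambda^2=-\mu_j^2$ is $\sum_np_n(\lambda)s_n(z)$. At $\lambda=1$ this gives, for $z\ge1$,
\begin{equation}\label{ratio}
\Big\langle\prod_{j}\frac{1+\mu_j^2}{z^2+\mu_j^2}\Big\rangle=1-M^2(z^2-1)\int_1^\infty\! d\lambda_1\,h(\lambda_1)\Lambda_{-M-1}(z,\lambda_1),\qquad
h(\lambda_1)=\int_{-1}^1\! d\lambda_2\,\frac{\lambda_2(1+\lambda_2)^{M-1}(1-\cF)}{\lambda_1^2-\lambda_2^2}.
\end{equation}
By continuity, Eq.~\eqref{ratio} holds for all parameters of the Theorem. We claim that, whenever $f(w)$ is an entire function of $|w|^2$,
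\begin{equation}\label{single}
\langle f(S_{aa})\rangle=\langle f(S_{aa})\rangle_{\rm COE}
-M\int_1^\infty\! d\lambda_0\int_1^\infty\! d\lambda_1\int_0^{2\pi}\!\frac{d\psi}{2\pi}\,
\frac{h(\lambda_1)}{(\lambda_0+\lambda_1)^{M+2}}\,
(\nabla^2f)\bigg(\frac{\sqrt{\lambda_0^2-1}+e^{i\psi}\sqrt{\lambda_1^2-1}}{\lambda_0+\lambda_1}\bigg).
\end{equation}
Here $\nabla^2$ is the Laplacian of the complex plane, and the COE density of $S_{aa}$ is $(M-1)(1-|w|^2)^{(M-3)/2}/2\pi$.

It suffices to take for $f$ the mean of $(1+\kappa\re e^{i\psi}w)^{-M}$ over $\psi$, since its Taylor coefficients in $\kappa$ give all powers of $|w|^2$. Put $z=(1-\kappa^2)^{-1/2}$. Evaluating the Gaussian integral of $\exp(-|v|^2-\kappa\re v^T\mathcal Rv)$ over $v\in\mathbb C^M$ in polar coordinates shows that the orbit average of $f(S_{aa})$ is $z^M\prod_j(1+\mu_j^2)/(z^2+\mu_j^2)$. Sommerfeld's identity states that $ze^{-s/z}$ is the mean over $\psi$ of $s\int_1^\infty d\lambda_0\exp[-s(\lambda_0+\kappa\sqrt{\lambda_0^2-1}\cos\psi)]$. Multiply it by $s^M\exp[-s(\lambda_1+\kappa\sqrt{\lambda_1^2-1}\cos\psi')]$, integrate over $s>0$ and average over $\psi'$. The result is
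\[
M\,z^M(z^2-1)\Lambda_{-M-1}(z,\lambda_1)=\int_1^\infty\! d\lambda_0\int_0^{2\pi}\!\frac{d\psi}{2\pi}\,\frac{\nabla^2f}{(\lambda_0+\lambda_1)^{M+2}},
\]
with the same argument of $\nabla^2f$ as in Eq.~\eqref{single}. Together with Eq.~\eqref{ratio}, this proves the claim.

Given $S_{aa}$, invariance makes the rest of the row uniform on a sphere in $\mathbb C^{M-1}$. For perfect coupling, the real and imaginary parts of $S_{ab}$, $a\ne b$, therefore have the common characteristic function
\begin{equation}
R(k)=\langle f_k(S_{aa})\rangle,\qquad f_k(w)={}_0F_1\Big(\,;M-1;-\frac{k^2}4(1-|w|^2)\Big).
\end{equation}
Equation~\eqref{single} expresses it by a fourfold integral for every $M$.

We checked the result against a case that can be computed independently. The first order in $z^2-1$ of Eq.~\eqref{ratio} is $\langle\sum_j\sin^2\chi_j\rangle=M^2\int_1^\infty d\lambda_1\,h(\lambda_1)(1+\lambda_1)^{-M-1}$. For two channels and one ideal gyrator ($\alpha=0$, $\ell=1$, $b_1=1$) this equals $17/3-8\ln2\approx0.1215$. On the other hand, Eq.~\eqref{KV} with $\cC(V)=\epsilon$ gives $\sin\chi=|\det U_{12}|/|1+\det U_{22}|$. Averaging its square with the known density of COE transmission eigenvalues~\cite{Been} yields
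\[
\sum_{k=0}^\infty\frac{12\,(-1)^k}{(k+1)(k+2)(k+3)(2k+3)(2k+5)}\approx0.1215 .
\]

In summary, we have extended the Poisson kernel to the whole crossover from preserved to violated $\mathcal T$ invariance in the model \eqref{S}, \eqref{H}, for any fixed number of channels and arbitrary coupling strengths. Distributed and localized violations enter through the single factor \eqref{F}. The result concerns one energy, and it includes losses only in the form of finitely many additional channels. For imperfect coupling, the law of a single element is a marginal of the joint law found here; we have not reduced it to a number of integrals independent of $M$.

\section{Appendix A: The limit of large Hamiltonians}

We first prove Brouwer's result~\cite{Brouwer} in the form used above. {\it For fixed $n$, let $\cG$ be the $n\times n$ corner of $(E-H_0)^{-1}$. Then $U_n=\cC((2\cG-E)/\Delta)$ converges in distribution to the COE.}

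Write $(E-H_0)y=x$ with $x$ supported on the first $n$ sites, so that the first $n$ components of $y$ form $\cG x$. Let $H'$ be $H_0$ with site 1 removed. Let $v$ be the part of the first column of $H_0$ that lies outside the first $n$ sites. Regard $v/|v|$ and the sites $2,\dots,n$ as channels of $H'$, with sources $x'$ and responses $y'$. Then $(x,y)$ is a linear function of $(x',y')$. In probability, $|v|\to1$ and the other entries of the column tend to zero. This linear function therefore converges to
\[
x_1=Ex_1'-y_1',\qquad y_1=x_1',\qquad (x_k,y_k)=(x_k',y_k')\quad(k\ge2).
\]
On the compact space of the matrices $U_n$, the limit acts as $u_1=\operatorname{diag}(e^{i\theta},1,\dots,1)$, where $2\cos\theta=E$. Removing site 2 instead gives $u_2=\operatorname{diag}(1,e^{i\theta},1,\dots,1)$. By orthogonal invariance, the compressed resolvent of $H'$ has the same law in both cases. Every limit law of $U_n$ is thus invariant under $u_1u_2^{-1}$ and under $SO(n)$. For $n\ge3$ the matrix $u_1u_2^{-1}$ does not normalize $\mathfrak{so}(n)$, and $\mathfrak{su}(n)/\mathfrak{so}(n)$ is irreducible. So every limit law is $SU(n)$ invariant, and it is determined by the law of $\det U_n$.

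Choose a subsequence along which the laws converge for all $n$. Passing to a corner of $\cG$ gives $\det U_{n-1}=\det U_n\,(1+r^*)/(1+r)$, where $r=(U_n)_{nn}$. By $SU(n)$ invariance, $r$ is independent of $\det U_n$ in the limit, and it is distributed as $\sum_kv_k^2$ for a uniform unit vector $v\in\mathbb C^n$. For each integer $k\neq0$ it follows that
\[
\langle(\det U_{n-1})^k\rangle=\big(1-2k^2/n+O(n^{-3/2})\big)\,\langle(\det U_n)^k\rangle .
\]
The infinite product of these factors vanishes. Hence $\det U_n$ is uniform, which proves the statement.

We now treat the Gaussian term. Put $X_\infty=\alpha Z/N$ and
\[
X_p=\frac bN\sum_{j=1}^p\big(v_j{v_j'}^{T}-v_j'v_j^T\big),\qquad b=\frac{\alpha}{\sqrt{2p}},
\]
with independent standard Gaussian vectors $v_j,v_j'$. For fixed $N$, $X_p\to X_\infty$ in law. Let
\[
G=(\zeta-H_0-iX_p)^{-1},\qquad \zeta=E+i\eta/N,\qquad \cG_p(\eta)=N^{-1}\mathcal W^TG\,\mathcal W,
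\]
where $\mathcal W$ is an independent standard Gaussian $N\times n$ matrix. By orthogonal invariance, $\cG_p(0)$ is distributed as the $n\times n$ corner of the resolvent, up to congruence by a matrix that tends to the identity. For fixed $p$, all the Gaussian vectors divided by $\sqrt N$ become orthonormal. The limit $N\to\infty$ is then given by Eq.~\eqref{KV} with $p$ terms of strength $b$. We show in three steps that {\it the bounded Lipschitz distance between the laws of $\cG_p(0)$ and $\cG_\infty(0)$ tends to zero as $p\to\infty$, uniformly in $N$.}

(i) {\it Moments.} Fix $\eta>0$, and replace $X_p$ by any deterministic real antisymmetric $X$. Put $\mathfrak g=N^{-1}\tr G$. The Hilbert--Schmidt norm obeys $N^{-2}\|G\|_2^2\le|\mathfrak g|/\eta$. Start from $\zeta\mathfrak g-1=N^{-1}\tr(H_0+iX)G$, multiply by a function $f(\mathfrak g,\mathfrak g^*)$, and integrate by parts in $H_0$. This gives
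\[
\big|\langle\mathfrak g^2f\rangle\big|\le\Big\langle\Big(1+|\zeta\mathfrak g|+\frac{|\mathfrak g|}{\eta}+\|X\|_2\sqrt{\frac{|\mathfrak g|}{\eta}}\,\Big)|f|\Big\rangle+\frac{\text{const}}{\eta^2}\big\langle|\mathfrak g|\,|\nabla f|\big\rangle .
\]
Take $f=\mathfrak g^{*2}|\mathfrak g|^{q-4}$ with even $q\ge4$. Young's inequality yields $\langle|\mathfrak g|^q\rangle\le c_{q,\eta}(1+\|X\|_2)^q$. The same type of bound follows for the forms $N^{-1}v^TGv'$, where $v,v'$ are equal or independent standard Gaussian vectors, independent of $G$.

(ii) {\it Replacement.} Following Lindeberg, pass from $X_p$ to $X_{2p}$ by replacing one term of strength $b$ at a time with two terms of strength $b/\sqrt2$. All intermediate matrices have uniformly bounded moments of $\|X\|_2$. Expand the compressed resolvent in the term being replaced. Its coefficients are products of the forms considered in (i). The series converges geometrically unless one of these forms exceeds a constant times $1/b$, an event whose probability is smaller than any power of $b$. The two versions of the term have the same mean and covariance. For a bounded test function with three bounded derivatives, one replacement thus costs $O(b^3)$. Summing over the $p$ terms, and then over $p,2p,4p,\dots$, we find that the expectations for $\cG_p(\eta)$ and $\cG_\infty(\eta)$ differ by $O_\eta(p^{-1/2})$.

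(iii) {\it Real energy.} Let $E+x_k/N$ be the eigenvalues of $H_0+iX_p$. The mean of $\|\cG_p(\eta)-\cG_p(0)\|$ over $\mathcal W$ is at most $n\eta\sum_kx_k^{-2}$. By (i) with $\eta=1$, $\sum_k(1+x_k^2)^{-1}$ has bounded mean. The variable $\tr H_0$ is Gaussian with variance 2, is independent of the traceless part of $H_0$, and shifts every $x_k$ by its value. Its density is bounded by a constant times its convolution with $(1+x^2)^{-1}$. Hence, for $\delta\le1$,
\[
\operatorname{Prob}\big(\min_k|x_k|\le\delta\big)\le\text{const}\;\delta\,\Big\langle\sum_k(1+x_k^2)^{-1}\Big\rangle\le\text{const}\;\delta .
\]
So $\sum_kx_k^{-2}$ is tight, uniformly in $N$ and $p\le\infty$. Taking first $p\to\infty$ and then $\eta\to0$ proves the assertion.

We saw in the main text that the limit $N\to\infty$ followed by $p\to\infty$ exists on $U(n)$ for every $n\ge2$. The limit law is invariant under multiplication by a phase, so $-1$ is almost surely not an eigenvalue. Thus $\cG_\infty(0)$ converges to the corresponding Hermitian matrix. To include the $\ell$ fixed terms, take $n=M+2\ell$ and apply the map \eqref{KV} with the limit matrix $K$ in place of $C$. Phase invariance of $\cC(K_{22})$ makes $V-K_{22}$ invertible almost surely, so this map commutes with the limits.

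\section{Appendix B: The average over an orbit}

Equation~\eqref{orbit} is of Berezin--Karpelevich type and belongs to the theory of spherical functions on semisimple symmetric spaces~\cite{BK}. We give a direct proof.

Let $n=2r$. Identify $K$ with the column span of $\Xi=\left[\begin{smallmatrix}1\\K\end{smallmatrix}\right]$. The group $Sp(2n,\mathbb R)$, which preserves $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, acts on these spans and hence on $S=\cC(K)\in U(n)$. The action $S\mapsto uSu^T$ is that of the compact subgroup of matrices $\left[\begin{smallmatrix}\re u&\im u\\-\im u&\re u\end{smallmatrix}\right]$. Where $S-S^T$ is invertible, define
\[
\Omega=\re\big[2i\,\Xi\,(\Xi^TJ\Xi)^{-1}\Xi^T\big].
\]
This real antisymmetric matrix depends only on the span, and it transforms as $\Omega\mapsto g\Omega g^T$. Its upper left block is $(\im K)^{-1}$. At the normal form \eqref{normal},
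\begin{equation}\label{Omega}
K=i\bigoplus_j\sigma_j^{-1}\epsilon,\qquad \Omega=\Big(-\bigoplus_j\sigma_j\epsilon\Big)\oplus\Big(\bigoplus_j\sigma_j^{-1}\epsilon\Big),\qquad \sigma_j=\mu_j+\sqrt{1+\mu_j^2}.
\end{equation}
Let $q_l$ be the Pfaffian formed from the last $2l$ rows and columns of the upper left block. Jacobi's identity for complementary minors gives
\begin{equation}\label{power}
\prod_{l=1}^ra_l^{-s_l}=\prod_{l=1}^r|q_{r+1-l}|^{\,s_l-s_{l-1}},\qquad s_0=0 .
\end{equation}
We first take $s_l=2\kappa_{r+1-l}$ for a partition $\kappa_1\ge\dots\ge\kappa_r\ge0$. Then \eqref{power} is a polynomial in $\Omega$. Call its orbit average $F_\kappa$, and let $D_\kappa$ be the function \eqref{D} with $\nu_l=2l-1+s_l$. Steps (i) and (ii) show that $F_\kappa$ is a multiple of $D_\kappa$.

(i) {\it Triangularity.} By Eq.~\eqref{Omega}, $q_l(g\Omega g^T)$ is a combination of monomials in the $\sigma_j$ with exponents $0$ or $\pm1$, at most $l$ of them nonzero. The orbit is unchanged by permutations, by $\sigma_j\to-\sigma_j$ and by $\sigma_j\to1/\sigma_j$. Hence $F_\kappa$ is a symmetric polynomial in the $\mu_j^2$. It contains only monomials whose ordered exponents satisfy $\kappa'\preceq\kappa$, meaning that no partial sum of $\kappa'$ exceeds the corresponding sum of $\kappa$. The coefficient of $\sigma_1\cdots\sigma_l$ in $q_l$ is, up to sign, a minor of $\re u$, which does not vanish identically. So the coefficient of the monomial $\kappa$ is an average of even powers of such minors, and it is positive. The polynomials $D_\kappa$ are triangular with respect to the same order. Therefore $F_\kappa=\sum_{\kappa'\preceq\kappa}c_{\kappa'}D_{\kappa'}$ with $c_\kappa\ne0$.

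(ii) {\it The Casimir operator.} The coordinates that define $q_1,\dots,q_r$ belong to an isotropic flag. Each $q_l$ is therefore an eigenvector of a fixed Borel subgroup, and \eqref{power} is a highest weight vector. It generates an irreducible representation containing $F_\kappa$, so $F_\kappa$ is an eigenfunction of the Casimir operator. On $U(n)$ invariant functions this operator is $\sum_\xi\partial_\xi^2$. The sum runs over an orthonormal basis of the matrices $\xi=\left[\begin{smallmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{smallmatrix}\right]$ with $\xi_1,\xi_2$ real symmetric.

First-order perturbation of the singular values in Eq.~\eqref{Omega} gives $\partial_\xi\ln\sigma_j=(\xi_1)_{2j-1,2j-1}+(\xi_1)_{2j,2j}$. Hence $\sum_\xi\partial_\xi\mu_j\,\partial_\xi\mu_k$ is a constant multiple of $(1+\mu_j^2)\delta_{jk}$. Under a symplectic map $K\mapsto(aK+b)(cK+d)^{-1}$, the flat measure $dK$ acquires the factor $|\det(cK+d)|^{-2n}$, and $|\det\im K|$ acquires the factor $|\det(cK+d)|^{-2}$. So every $\partial_\xi$ preserves the measure $|\det\im K|^{-n}dK\propto|\det(S-S^T)|^{-n}dS$. By Eq.~\eqref{weyl}, its radial density is $\cV^2\prod_j\mu_j^2$. Integration by parts now identifies the radial part of the Casimir operator, up to a constant factor, as
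\[
\sum_j\frac1{\mu_j^2\cV^2}\,\partial_j\,\mu_j^2(1+\mu_j^2)\cV^2\,\partial_j=\cV^{-1}\Big(\sum_j\mathcal D_j\Big)\cV-\text{const},\qquad
\mathcal D=\mu^{-2}\partial_\mu\,\mu^2(1+\mu^2)\,\partial_\mu .
\]
The equality holds because $\mathcal D\varphi_\nu(i\mu)=(\nu-1)(\nu+2)\varphi_\nu(i\mu)$, which makes $\cV$ an eigenfunction of $\sum_j\mathcal D_j$. It follows that $D_\kappa$ has the eigenvalue $\sum_l\nu_l(\nu_l+1)-\text{const}$. By convexity, this is strictly increasing with respect to $\preceq$. Together with (i) we obtain $F_\kappa=c_\kappa D_\kappa$.

(iii) {\it Continuation in the exponents.} Let $F(s;\mu)$ be the orbit average of \eqref{power}, and keep $\nu_l=2l-1+s_l$. Fix $\mu$ and $\mu'$, each with distinct entries, and consider
\[
F(s;\mu)\,D(\nu;\mu')-F(s;\mu')\,D(\nu;\mu)
\]
as a function of $d_l=s_l-s_{l-1}$. It is analytic for $\re d_l>0$ and continuous for $\re d_l\ge0$. The $q_l$ are bounded on each orbit. Also, $\varphi_\nu(i\mu)$ is a Jacobi function with indices $(1/2,0)$, and so satisfies $|\varphi_\nu(i\mu)|\le c_\mu e^{c_\mu|\re\nu|}$~\cite{Koornwinder}. Our function is thus bounded by $c\exp(c\sum_l\re d_l)$. It vanishes when all $d_l$ are nonnegative even integers. By Carlson's theorem, applied to one variable at a time, it vanishes identically. Setting $s=it$ and $\mathcal N_r(t)=F(it;\mu')/D(\nu;\mu')$ proves Eq.~\eqref{orbit}, since numerator and denominator are continuous and nonzero at $t=0$. Coinciding $\mu_j$ are covered by continuity.

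(iv) {\it Boundedness of $D$.} Write $\varphi_{\nu_k}(i\mu)=f_k(x)$ with $x=1+\mu^2$. The function $f_k$ is analytic off $(-\infty,0]$, and its exponents at infinity are $(\nu_k-1)/2$ and $-(\nu_k+2)/2$. Near $\re\nu_k=2k-1$ their difference is not an integer, so no logarithm occurs there. Cauchy's estimate gives $|f_k^{(i)}(x)|\le c_i\,x^{k-1-i}$ for $x\ge1$, locally uniformly for $-1<\re\nu_k\le2k-1$.

Order the points so that $x_1\le\dots\le x_r$. Then $D$ is a constant times the determinant of the divided differences $f_k[x_1,\dots,x_j]$, and
\[
\big|f_k[x_1,\dots,x_j]\big|\le\text{const}\;\frac{x_1\cdots x_k}{x_1\cdots x_j}.
\]
If $j\le k$ or $x_j\le2x_1$, this follows from the bound on $f_k^{(j-1)}$. Otherwise it follows by induction on $j$ from
\[
f_k[x_1,\dots,x_j]=\frac{f_k[x_2,\dots,x_j]-f_k[x_1,\dots,x_{j-1}]}{x_j-x_1}.
\]
Every term of the determinant is therefore bounded.

\begin{thebibliography}{99}
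\bibitem{MRW} G. E. Mitchell, A. Richter, and H. A. Weidenm\"uller, Rev. Mod. Phys. {\bf 82}, 2845 (2010).
\bibitem{Been} C. W. J. Beenakker, Rev. Mod. Phys. {\bf 69}, 731 (1997).
\bibitem{Dietz} B. Dietz {\it et al.}, Phys. Rev. Lett. {\bf 103}, 064101 (2009); Phys. Rev. E {\bf 81}, 036205 (2010).
\bibitem{Kumar} S. Kumar, A. Nock, H.-J. Sommers, T. Guhr, B. Dietz, M. Miski-Oglu, A. Richter, and F. Sch\"afer, Phys. Rev. Lett. {\bf 111}, 030403 (2013).
\bibitem{VWZ} J. J. M. Verbaarschot, H. A. Weidenm\"uller, and M. R. Zirnbauer, Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. {\bf 87}, 449 (1983).
\bibitem{MPS} P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. (N.Y.) {\bf 161}, 254 (1985).
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B {\bf 51}, 16878 (1995).
\bibitem{FS} Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
\bibitem{Pluhar} Z. Pluha\v r, H. A. Weidenm\"uller, J. A. Zuk, C. H. Lewenkopf, and F. J. Wegner, Ann. Phys. (N.Y.) {\bf 243}, 1 (1995).
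\bibitem{FSS} Y. V. Fyodorov, D. V. Savin, and H.-J. Sommers, Phys. Rev. E {\bf 55}, R4857 (1997).
\bibitem{GAG} N. Gluth, A. Aldabag, and T. Guhr, arXiv:2609.37724.
\bibitem{BM} J. Rau, Phys. Rev. B {\bf 51}, 7734 (1995); K. Frahm and J.-L. Pichard, J. Phys. I (France) {\bf 5}, 847 (1995).
\bibitem{BB} P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. {\bf 37}, 4904 (1996).
\bibitem{KFI} M. Kieburg, P. J. Forrester, and J. R. Ipsen, Adv. Pure Appl. Math. {\bf 10}, 467 (2019).
\bibitem{Hua} L. K. Hua, {\it Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (AMS, Providence, 1963).
\bibitem{Wigner} E. P. Wigner, J. Math. Phys. {\bf 1}, 409 (1960).
\bibitem{Muirhead} R. J. Muirhead, {\it Aspects of Multivariate Statistical Theory} (Wiley, New York, 1982), Chap.~3.
\bibitem{Legendre} A. Erd\'elyi {\it et al.}, {\it Higher Transcendental Functions}, Vol.~I (McGraw-Hill, New York, 1953), Chap.~3; A. Terras, {\it Harmonic Analysis on Symmetric Spaces and Applications I} (Springer, New York, 1985), Chaps.~2 and 3.
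\bibitem{Borodin} A. Borodin, Nucl. Phys. B {\bf 536}, 704 (1998).
\bibitem{BK} F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR {\bf 118}, 9 (1958); G. Heckman and H. Schlichtkrull, {\it Harmonic Analysis and Special Functions on Symmetric Spaces} (Academic Press, San Diego, 1994).
\bibitem{Koornwinder} T. H. Koornwinder, in {\it Special Functions: Group Theoretical Aspects and Applications} (Reidel, Dordrecht, 1984), p.~1, Sec.~6.
\end{thebibliography}

\end{document}
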